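# WHAT THE MONTE CARLO TEST OF PSEUDOMONOTONICITY CERTIFIES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Borel mapping on a bounded open convex subset of $\mathbb R^d$, $d\ge2$, and let $\delta$ be the probability that a uniformly random pair of points violates pseudomonotonicity. We prove that the direction field of $A$ has $L^1$ modulus of continuity $O(\|h\|^{1/2}+\delta^{1/(d+1)})$, and that both exponents are optimal. Its $L^1$ distance from the unit fields that are pseudomonotone outside a null set tends to zero with $\delta$, uniformly in $A$. In the plane this distance is $O(\delta^{1/5})$. For Lipschitz mappings, away from the boundary, we obtain approximate Minty solutions with error of the optimal order $\delta^{1/(2d+1)}$. In the same setting we obtain uniform approximation, at a polynomial rate, by Lipschitz mappings that are pseudomonotone outside their zeros. All constants depend on the domain.

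2020 *Mathematics Subject Classification.* 47H05, 47J20, 65C05, 65K15.

*Key words and phrases.* Pseudomonotone mapping, Monte Carlo test, variational inequality, Minty solution, fractional regularity.

## 1. Introduction

Let $\mathbb R^d$, $d\ge 2$, carry its usual inner product and norm, and let $C\subset\mathbb R^d$ be nonempty, closed and convex. The variational inequality for a mapping $A$ asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
A standard hypothesis, due to Karamardian [13], is that $A$ is *pseudomonotone* on a given set, meaning that for all $x,y$ in that set
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.\tag{1.2}$$
If (1.2) holds on $C$, every solution of (1.1) is a *Minty solution*: $\langle Ay,y-x^*\rangle\ge0$ for all $y\in C$.

Building on the subgradient extragradient method of Censor et al. [5], Thong et al. [17] studied the iteration
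$$\begin{aligned}&\vartheta_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\ &z_n=P_{T_n}(\vartheta_n-\lambda_nAy_n),\qquad x_{n+1}=\beta_ng(x_n)+(1-\beta_n)z_n,\\ &\lambda_{n+1}=\min\Big\{\mu\frac{\|\vartheta_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle A\vartheta_n-Ay_n,z_n-y_n\rangle},\ \lambda_n+\eta_n\Big\}.\end{aligned}\tag{1.3}$$
Here $T_n=\{z:\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,z-y_n\rangle\le0\}$, $g$ is a contraction, and the fraction is omitted unless its denominator is positive. Their parameters satisfy $\lambda_1>0$, $\mu,\beta_n\in(0,1)$, $\beta_n\to0$, $\eta_n\ge0$, $\sum\eta_n<\infty$ and $\|\vartheta_n-x_n\|\to0$.

Their convergence theorem assumes (1.2), which can be hard to verify. For the mapping
$$Ax=\big(x_1^2+(x_2-1)^2\big)\,(1+x_2,\,-x_1)\tag{1.4}$$
of [17, Example 4.2], they appeal to the Monte Carlo approach of Hu and Wang [11]: draw many random pairs and check (1.2) for each.

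Say that a pair $(x,y)$ *fails* if it violates (1.2). Let $\delta(A)$ be the probability of failure for two independent uniform points of a bounded open convex set $\Omega$. Then $N$ trials are all passed with probability at most $e^{-N\delta(A)}$, so a successful test is evidence that $\delta(A)$ is small. It does not establish (1.2). Indeed, the mapping (1.4) has $\delta(A)=0$ and is not pseudomonotone (Example 4.1). This leads to the following.

**Question:** *If $\delta(A)$ is small, must $A$ be close to a pseudomonotone mapping, and what can be concluded about (1.1) and (1.3)?*

Karamardian et al. [14] gave first-order criteria for generalized monotonicity. László and Viorel [15] showed that, for lower semicontinuous operators, it can be checked on suitable dense sets. Hadjisavvas [10] and Aussel and Eberhard [2] obtained generic single-valuedness and single-directionality results. These results do not address a failing set of positive measure. Questions of that kind belong to property testing [3, 4], where we know of no such guarantee for (1.2). The main difficulty is that pseudomonotone mappings do not form a convex set. Neither mollification nor the addition of $\varepsilon I$ preserves (1.2).

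Since (1.2) depends only on the direction field $A/\|A\|$, we study that field first. Our results are as follows.

- For every Borel $A$, the direction field has half a derivative in $L^1$, up to an error of order $\delta(A)^{1/(d+1)}$ (Theorem 3.2). Both exponents are optimal. This appears to be new even for pseudomonotone $A$. It is a counterpart of the locally bounded variation of monotone mappings [1].
- If $\delta(A)$ is small, the direction field is close in $L^1$ to a field that is pseudomonotone outside a null set (Theorem 3.3). For $d=2$ the distance is $O(\delta(A)^{1/5})$ (Theorem 3.6).
- For Lipschitz $A$ and compact convex $C\subset\Omega$, there is a Minty solution up to an error $O(\delta(A)^{1/(2d+1)})$, and this exponent is optimal (Theorem 3.7). For globally Lipschitz $A$ this bounds the residuals of (1.3) (Corollary 3.8).
- Away from the boundary, a Lipschitz $A$ is uniformly close, at a polynomial rate in every dimension, to a Lipschitz mapping that is pseudomonotone outside its zeros (Theorem 3.9).

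Sect. 2 fixes notation and collects tools. Sect. 3 contains the theorems and their proofs. Sect. 4 treats (1.4) and proves the optimality statements.

## 2. Preliminaries

We write $|E|$ for Lebesgue measure, $B(x,r)$ for an open ball and $S^{d-1}$ for the unit sphere. The letters $K$ and $c$ denote positive constants that depend only on $\Omega$ and may change from line to line.

For $t>0$, the set $\Omega_t=\{x:B(x,t)\subset\Omega\}$ is compact and convex. We use the elementary bounds
$$|\Omega\setminus\Omega_t|\le Kt,\qquad |\{y\in B(x,r):|\langle n,y-x\rangle|\le t\}|\le Ktr^{d-1}\quad(n\in S^{d-1}).\tag{2.1}$$

**Definition 2.1.**

(1) A *unit field* is a Borel map $\Omega\to S^{d-1}$. The *direction field* of $A$ is $\nu_A(x)=Ax/\|Ax\|$, with $\nu_A(x)=e_1$ if $Ax=0$.

(2) Two elements $(x,m),(y,n)$ of $\mathbb R^d\times S^{d-1}$ *conflict* if $\langle m,y-x\rangle>0$ and $\langle n,x-y\rangle>0$.

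(3) For unit fields $b,\nu$, let $V(b,\nu)$ be the set of $(x,y)\in\Omega^2$ for which $(x,b(x))$ and $(y,\nu(y))$ conflict. Let $V_r(b,\nu)$ be its part where $\|x-y\|<r$, and put $V(\nu)=V(\nu,\nu)$.

(4) Let $\mathcal P$ be the set of unit fields that are pseudomonotone on a subset of $\Omega$ of full measure, and put
$$\Delta(A)=\inf_{b\in\mathcal P}\int_\Omega\|\nu_A-b\|\,dx.$$

**Lemma 2.2** ([8]). *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $F(y)$, $y\in C$, be closed subsets of $C$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iF(y_i)$ for all $y_1,\dots,y_k\in C$, then $\bigcap_{y\in C}F(y)\ne\emptyset$.*

**Lemma 2.3** (Kolmogorov–Riesz). *A bounded family in $L^1(\mathbb R^d)$, supported in a fixed bounded set, is totally bounded if $\|f(\cdot+h)-f\|_{L^1}\to0$ uniformly over the family as $h\to0$.*

**Lemma 2.4.** *For Borel $A$ we have $|V(\nu_A)|\le2|\Omega|^2\delta(A)$. A unit field $b$ belongs to $\mathcal P$ if and only if $|V(b)|=0$.*

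*Proof.* If $(x,y)\in V(\nu_A)$, then $Ax$ and $Ay$ are not both zero. If $Ay\ne0$ then $(x,y)$ fails, and if $Ax\ne0$ then $(y,x)$ fails. This gives the first assertion.

Clearly $b\in\mathcal P$ implies $|V(b)|=0$. Conversely, let $E$ be the set of Lebesgue points of $b$, and suppose that $(x,y)\in E^2$ fails for $b$. The half-space $\{y':\langle b(x),y'-y\rangle>0\}$ contains points $y'\in E$ with $(y',b(y'))$ arbitrarily close to $(y,b(y))$. One of these conflicts with $(x,b(x))$. Conflict is an open condition and $x,y'$ are Lebesgue points, so $|V(b)|>0$. □

## 3. Main results

The first of the following conditions is assumed throughout. The second is used only from Theorem 3.7 onward.

**Condition 1.** The set $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex, and $A:\Omega\to\mathbb R^d$ is Borel.

**Condition 2.** For some $L>0$, $\|Ax-Ay\|\le L\|x-y\|$ and $\|Ax\|\le L$ for all $x,y\in\Omega$.

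Our basic tool recovers the direction at $x$ from the signs seen at nearby points. For a unit field $\nu$, $r>0$ and $x\in\mathbb R^d$, put
$$R_r\nu(x)=\frac1{a_dr^{d+1}}\int_{\Omega\cap B(x,r)}\operatorname{sgn}\langle\nu(y),y-x\rangle\,(y-x)\,dy,\qquad a_d=\int_{B(0,1)}|k_1|\,dk.$$
Recovering a value from the votes of other points is the self-correction idea of [4]. Describing a unit field by such signs, and gaining regularity by averaging over directions, are ideas from kinetic formulations [12] and velocity averaging [9].

**Lemma 3.1.** *For all unit fields $b,\nu$, all $r>0$ and all $h\in\mathbb R^d$,*
$$\int_\Omega\|b-R_r\nu\|\,dx\le K\big(r+r^{-d}|V_r(b,\nu)|\big),\tag{3.1}$$
$$\int_{\mathbb R^d}\|R_r\nu(x+h)-R_r\nu(x)\|\,dx\le K\|h\|/r.\tag{3.2}$$

*Proof.* On $\Pi=\{(x,y)\in\Omega^2:\|x-y\|<r\}$ consider
$$f(x,y)=\operatorname{sgn}\langle b(x),y-x\rangle+\operatorname{sgn}\langle\nu(y),x-y\rangle.$$
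The first term has integral zero in $y$ when $x\in\Omega_r$. The second has integral zero in $x$ when $y\in\Omega_r$. Hence $|\int_\Pi f|\le Kr^{d+1}$ by (2.1). Almost everywhere $f\in\{-2,0,2\}$, and $f=2$ exactly on $V_r(b,\nu)$. Therefore
$$\int_\Pi|f|=2\int_\Pi f_+-\int_\Pi f\le4|V_r(b,\nu)|+Kr^{d+1}.$$
For $n\in S^{d-1}$, symmetry gives $\int_{B(0,r)}\operatorname{sgn}\langle n,k\rangle\,k\,dk=a_dr^{d+1}n$. So for $x\in\Omega_r$,
$$b(x)-R_r\nu(x)=\frac1{a_dr^{d+1}}\int_{B(x,r)}f(x,y)(y-x)\,dy.$$
Integrating the norm over $\Omega_r$, and using $\|R_r\nu\|\le K$ on $\Omega\setminus\Omega_r$, proves (3.1).

Next, $R_r\nu(x)=\int_\Omega r^{-d}G_{\nu(y)}((y-x)/r)\,dy$, where $G_n(k)=a_d^{-1}\operatorname{sgn}\langle n,k\rangle\,k$ on $B(0,1)$ and $G_n=0$ elsewhere. The function $G_n$ is linear on each of two half-balls, so its total variation is bounded independently of $n$. Thus $\|G_n(\cdot-v)-G_n\|_{L^1}\le K\|v\|$, and Fubini's theorem gives (3.2). □

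**Theorem 3.2.** *Under Condition 1, for every $h\in\mathbb R^d$,*
$$\int_{\Omega\cap(\Omega-h)}\|\nu_A(x+h)-\nu_A(x)\|\,dx\le K\big(\|h\|^{1/2}+\delta(A)^{1/(d+1)}\big).\tag{3.3}$$

*Proof.* Let $h\ne0$. By Lemma 2.4 and Lemma 3.1 with $b=\nu=\nu_A$, the left side is at most $K(r+r^{-d}\delta(A)+\|h\|/r)$. Take $r=\|h\|^{1/2}+\delta(A)^{1/(d+1)}$. □

**Theorem 3.3.** *For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $\varepsilon$ and $\Omega$, such that Condition 1 and $\delta(A)\le\delta_0$ imply $\Delta(A)\le\varepsilon$.*

*Proof.* Otherwise there are $A_j$ with $\delta(A_j)\to0$ and $\Delta(A_j)>\varepsilon$. Put $\nu_j=\nu_{A_j}$. For each $r>0$, the family $\{R_r\nu_j\}_j$ is totally bounded in $L^1$ by (3.2) and Lemma 2.3. Also $\limsup_j\|\nu_j-R_r\nu_j\|_{L^1(\Omega)}\le Kr$ by (3.1).

Hence $\{\nu_j\}$ is totally bounded, and a subsequence converges in $L^1$ and almost everywhere to a unit field $b$. Since conflict is an open condition, Fatou's lemma and Lemma 2.4 give $|V(b)|=0$. So $b\in\mathcal P$, a contradiction. □

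To obtain rates we need two more lemmas. The first adapts the usual derivation of Minty solutions from Lemma 2.2 (see [7]) to an arbitrary Borel mapping.

**Lemma 3.4.** *Let $\rho>0$ and let $C\subset\Omega_\rho$ be nonempty, compact and convex. There is $x^*\in C$ such that, for every $y\in C$, the set*
$$Z(y)=\{z\in\Omega:\|z-x^*\|\le\rho,\ \langle Az,y-x^*\rangle\ge0\}$$
*has measure at least $|B(0,\rho)|/(d+1)$.*

*Proof.* Let $F(y)$ be the set of $x\in C$ such that
$$|\{z\in\Omega:\|z-x\|\le\rho,\ \langle Az,y-x\rangle\ge0\}|\ge|B(0,\rho)|/(d+1).$$
For fixed $z$, the two inequalities are closed conditions on $x$. So the measure is upper semicontinuous in $x$ by Fatou's lemma, and $F(y)$ is closed.

A point $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ is a convex combination of at most $d+1$ of the $y_i$. For each $z$, one of these satisfies $\langle Az,y_i-x\rangle\ge0$. Hence $x\in F(y_i)$ for some $i$, and Lemma 2.2 applies. □

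The second lemma is planar, in the spirit of Rose's theorem on revealed preference with two goods [16].

**Lemma 3.5.** *Let $d=2$ and let $G\subset\mathbb R^2\times S^1$ be finite and free of conflicts. Suppose that some $x^*$ satisfies $\langle n,y-x^*\rangle\ge0$ for all $(y,n)\in G$. Then there is $b\in\mathcal P$ such that no $(x,b(x))$ conflicts with an element of $G$.*

*Proof.* Translate so that $x^*=0$. Given $x\in\Omega$, let $I=\{(y,n)\in G:\langle n,x-y\rangle>0\}$. Let $Q$ be the convex hull of $0$ and the points $y$ with $(y,n)\in I$.

Suppose $x\in\operatorname{int}Q$. Then $x$ lies on a segment from $0$ to an edge of $Q$. Thus $x=sy+ty'$ with $(y,n),(y',n')\in I$, $s,t\ge0$ and $s+t\le1$. It follows that
$$0<\langle n,x-y\rangle=t\langle n,y'-y\rangle-(1-s-t)\langle n,y\rangle\le t\langle n,y'-y\rangle.$$
So $\langle n,y'-y\rangle>0$, and by symmetry $\langle n',y-y'\rangle>0$. This is a conflict in $G$.

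Hence $x\notin\operatorname{int}Q$, and some $m\in S^1$ satisfies $\langle m,q-x\rangle\le0$ for all $q\in Q$. The set $G\cup\{(x,m)\}$ again satisfies both hypotheses.

Repeat this along a sequence dense in $\Omega$, and let $\overline G$ be the closure of the resulting set. It is compact, has no conflicts, and has a nonempty fibre over each $x\in\Omega$. Let $b(x)$ be the element of that fibre with least polar angle in $[0,2\pi]$. This angle is lower semicontinuous in $x$, so $b$ is Borel. By Lemma 2.4, $b\in\mathcal P$. □

**Theorem 3.6.** *If $d=2$ and Condition 1 holds, then $\Delta(A)\le K\delta(A)^{1/5}$.*

*Proof.* Put $\nu=\nu_A$, $r=\delta(A)^{1/5}$ and $\tau=r^2$, so that $|V(\nu)|\le Kr^5$. The case $r=0$ follows from Lemma 2.4. Since $\Delta(A)\le2|\Omega|$, we may assume that $0<r\le1/2$ and $\Omega_\tau\ne\emptyset$.

**Claim 1.** *There are $x^*$ and a Borel set $X_0\subset\Omega$ with $|\Omega\setminus X_0|\le Kr$ and $\langle\nu(y),x^*-y\rangle\le\tau$ for all $y\in X_0$.*

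Apply Lemma 3.4 to $\nu$, with $C=\Omega_\tau$ and $\rho=\tau$. Let $E=\{y\in\Omega_\tau:\langle\nu(y),x^*-y\rangle>\tau\}$. For $y\in E$ and $z\in Z(y)$,
$$\langle\nu(y),z-y\rangle>0,\qquad\langle\nu(z),y-z\rangle\ge-\tau.$$
Thus either $(z,y)\in V(\nu)$ or $|\langle\nu(z),y-z\rangle|\le\tau$. Measuring these pairs with (2.1) gives
$$\tfrac13\pi\tau^2|E|\le Kr^5+K\tau^3.$$
So $|E|\le Kr$, and we take $X_0=\Omega_\tau\setminus E$.

Now choose $\mathcal N\subset\Omega\times S^1$ with at most $K\tau^{-3}$ elements, such that each element of $\Omega\times S^1$ is within $\tau$ of one of them in both components. Put $\kappa=\operatorname{diam}\Omega+2$, and for $p=(x_0,m_0)\in\mathcal N$ let
$$S_p=\{y\in\Omega:\langle m_0,y-x_0\rangle>\kappa\tau,\ \langle\nu(y),x_0-y\rangle>\kappa\tau\}.$$

**Claim 2.** *There are $y_1,\dots,y_J\in X_0$, no two of which form a pair in $V(\nu)$, and a Borel set $X\subset\Omega$ with $|\Omega\setminus X|\le Kr$, such that each $S_p$ either contains some $y_i$ or satisfies $|S_p\cap X|<r^3$.*

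We adapt the greedy covering argument of [6]. Let $N(y)=\{z:(y,z)\in V(\nu)\}$. Having chosen $y_1,\dots,y_j$, put $X_j=X_0\setminus\bigcup_{i\le j}N(y_i)$. Call $p$ *active* if $S_p$ contains no chosen point and $|S_p\cap X_j|\ge r^3$. Let $M_j$ be the number of active $p$, and stop if $M_j=0$.

Otherwise let $q_j(y)$ count the active $p$ with $y\in S_p$. We have $\int_{X_j}q_j\ge M_jr^3$ and $\int_{X_j}|N(y)|\,dy\le|V(\nu)|$. Hence there is $y_{j+1}\in X_j$ with
$$q_j(y_{j+1})\ge1,\qquad|N(y_{j+1})|\le\frac{|V(\nu)|}{r^3}\cdot\frac{q_j(y_{j+1})}{M_j}.$$
An inactive $p$ never becomes active, so $q_j(y_{j+1})\le M_j-M_{j+1}$. The process therefore stops at some $J$, and
$$|X_0\setminus X_J|\le Kr^2\sum_{j<J}\frac{M_j-M_{j+1}}{M_j}\le Kr^2\sum_{i\le M_0}\frac1i\le Kr^2\log\frac1r\le Kr.$$
Take $X=X_J$.

**Claim 3.** *There is $b\in\mathcal P$ with $|V_r(b,\nu)|\le Kr^3$.*

Put $n_i=\nu(y_i)$ and $y_i'=y_i+\tau n_i$. Then $\langle n_i,y_j'-y_i'\rangle\le\langle n_i,y_j-y_i\rangle$, so $G=\{(y_i',n_i)\}$ has no conflicts. By Claim 1, $\langle n_i,y_i'-x^*\rangle\ge0$. Let $b$ be given by Lemma 3.5.

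Fix an ordering of $\mathcal N$. For $x\in\Omega$, let $p(x)$ be the first element within $\tau$ of $(x,b(x))$ in both components. For $y\in\Omega$, the numbers
$$\langle b(x),y-x\rangle,\qquad\langle\nu(y),x-y\rangle\tag{3.4}$$
differ by at most $(\kappa-1)\tau$ from those defining $S_{p(x)}$. If $y_i\in S_{p(x)}$, both numbers exceed $\tau$ at $y=y_i$. Then $(x,b(x))$ conflicts with $(y_i',n_i)$, which is excluded. So $|S_{p(x)}\cap X|<r^3$ by Claim 2.

Every $(x,y)\in V_r(b,\nu)$ is of one of three kinds.

- $y\notin X$. These pairs have measure at most $\pi r^2|\Omega\setminus X|\le Kr^3$.
- $y\in S_{p(x)}\cap X$. These pairs have measure at most $|\Omega|r^3$.
- One of the numbers (3.4) lies in $(0,2\kappa\tau]$. By (2.1), these pairs have measure at most $K\tau r=Kr^3$.

This proves Claim 3. By (3.1), both $b$ and $\nu$ are within $Kr$ of $R_r\nu$ in $L^1(\Omega)$. Hence $\Delta(A)\le Kr$. □

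We return to arbitrary $d$ and consider Lipschitz mappings.

**Theorem 3.7.** *There is $c_0>0$, depending only on $\Omega$, with the following property. Assume Conditions 1 and 2, $0<\varepsilon\le1$ and $\delta(A)\le c_0\varepsilon^{2d+1}$. Then every nonempty compact convex $C\subset\Omega_\varepsilon$ contains a point $x^*$ with*
$$\langle Ay,y-x^*\rangle\ge-L\varepsilon\|y-x^*\|\quad\forall y\in C.\tag{3.5}$$

*Proof.* Dividing $A$ by $L$, assume $L=1$. Put $\rho=\varepsilon/10$ and take $x^*$ from Lemma 3.4. Suppose that (3.5) fails at $y$. With $k=y-x^*$, this means $\langle Ay,k\rangle<-10\rho\|k\|$.

Fix $z\in Z(y)$. Then
$$10\rho\|k\|<\langle Az-Ay,k\rangle\le(\|k\|+\rho)\|k\|,$$
so $\|k\|>9\rho$.

The set $W=\{w\in B(0,\rho):|\langle Ay,w\rangle|\le\rho^2\}$ is symmetric, and $|W|\ge c\rho^{d+1}$ because $\|Ay\|\le1$. At least half of $W$ satisfies $\langle Az,w\rangle\ge0$. For such $w$, put $y'=z+k+w\in B(y,2\rho)\subset\Omega$. Then $\langle Az,y'-z\rangle\ge0$, whereas
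$$\langle Ay',y'-z\rangle\le\langle Ay,k+w\rangle+2\rho(\|k\|+\rho)<-8\rho\|k\|+3\rho^2<0.$$
So $(z,y')$ fails. Consequently $|\Omega|^2\delta(A)\ge\frac12|Z(y)||W|\ge c\rho^{2d+1}$, which is impossible when $c_0$ is small. □

**Corollary 3.8.** *In the setting of Theorem 3.7, suppose that $A$ is defined and $L$-Lipschitz on all of $\mathbb R^d$. Then the iteration (1.3) on $C$ satisfies $\lambda_n\to\lambda>0$ and*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\|\vartheta_n-P_C(\vartheta_n-\lambda_nA\vartheta_n)\|^2\le\frac{2\lambda L\operatorname{diam}C}{1-\mu}\,\varepsilon.$$

*Proof.* We have $\min\{\lambda_1,\mu/L\}\le\lambda_{n+1}\le\lambda_n+\eta_n$, so $\lambda_n\to\lambda>0$. Put
$$D=\operatorname{diam}C,\qquad E_n=\|\vartheta_n-y_n\|^2+\|z_n-y_n\|^2,\qquad\gamma_n=1-\mu\lambda_n/\lambda_{n+1}.$$
As in [17, Lemma 3.3], the projection onto $T_n\supset C$ gives
$$\|z_n-x^*\|^2\le\|\vartheta_n-x^*\|^2-E_n+2\langle\vartheta_n-\lambda_nAy_n-y_n,z_n-y_n\rangle+2\lambda_n\langle Ay_n,x^*-y_n\rangle.$$
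Since $z_n\in T_n$, the third term is at most $2\lambda_n\langle A\vartheta_n-Ay_n,z_n-y_n\rangle\le(1-\gamma_n)E_n$. As $\gamma_n\to1-\mu>0$, inequality (3.5) yields, for large $n$,
$$\|z_n-x^*\|^2\le\|\vartheta_n-x^*\|^2-\gamma_n\|\vartheta_n-y_n\|^2+2\lambda_nLD\varepsilon.\tag{3.6}$$

Also $\|\vartheta_n-y_n\|^2\ge\frac12\|\vartheta_n-x^*\|^2-D^2$. So there are $q<1$ and $M$ such that $\|z_n-x^*\|$ and $\|g(x_n)-x^*\|$ are eventually at most $q\|x_n-x^*\|+M$. Hence the iterates are bounded, and $\|\vartheta_{n+1}-z_n\|\to0$. Replace $z_n$ by $\vartheta_{n+1}$ in (3.6), at the cost of an error $o(1)$, and sum over $n$. □

**Theorem 3.9.** *There are $c,K>0$, depending only on $\Omega$, with the following property. Assume Conditions 1 and 2, $0<\sigma\le1$ and $\delta(A)\le c\,\sigma^{18d+9}$. Then there is a $KL$-Lipschitz mapping $\widetilde A:\Omega_\sigma\to\mathbb R^d$, pseudomonotone on $\{x:\widetilde Ax\ne0\}$, such that*
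$$\|Ax-\widetilde Ax\|\le2L\sigma\quad\forall x\in\Omega_\sigma.$$
*In particular, $\widetilde A$ is pseudomonotone on all of $\Omega_\sigma$ if $\|Ax\|>2L\sigma$ there.*

*Proof.* Assume $L=1$. Let $c_1\le1/16$ be a positive constant, to be fixed in Claim 2, and put
$$\theta=c_1\sigma^2,\qquad s_j=\theta^j\sigma\quad(j=1,2,3,4).$$
Since $s_4=c_1^4\sigma^9$, Theorem 3.7 applies with $\varepsilon=s_4$ when $c$ is small. Taking $C=[x,y]$, and testing (3.5) at an endpoint other than $x^*$, gives
$$\min\{\langle Ax,y-x\rangle,\langle Ay,x-y\rangle\}\le s_4\|x-y\|\quad\forall x,y\in\Omega_{\sigma/4}.\tag{3.7}$$

On $\Omega_{\sigma/4}$, let $F$ be the convolution of $A$ with a standard mollifier of radius $s_2$. Then $\|F\|\le1$, $\|F-A\|\le s_2$, $F$ is $1$-Lipschitz and $DF$ is $K/s_2$-Lipschitz. On $U=\{x\in\Omega_{\sigma/2}:\|Fx\|\ge\sigma\}$ put $n(x)=Fx/\|Fx\|$. Then
$$\|n(x)-n(y)\|\le2\|x-y\|/\|Fx\|\le2\|x-y\|/\sigma.\tag{3.8}$$

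**Claim 1.** *There is $K_0$, independent of $c_1$, such that*
$$\min\{\langle n(x),y-x\rangle,\langle n(y),x-y\rangle\}\le K_0c_1\sigma\|x-y\|^2\quad\forall x,y\in U.$$

It suffices to bound $\min\{\langle Fx,y-x\rangle,\langle Fy,x-y\rangle\}$ by $K_0\theta\|x-y\|^2$, and we may assume that both numbers are positive. If $\|x-y\|\ge s_1$, then (3.7) gives the bound $(s_4+s_2)\|x-y\|\le2\theta\|x-y\|^2$.

Let $\|x-y\|<s_1$ and $e=(y-x)/\|y-x\|$. From $\langle Fx,e\rangle>0>\langle Fy,e\rangle$ we get $|\langle Fx,e\rangle|\le s_1$. For $z\in B(x,2s_1)$ we have $\|Az-Fx\|\le3s_1$, so $\|Az\|\ge\sigma/2$ and $|\langle Az,e\rangle|\le4s_1$. The vector
$$e'=e+(3s_4-\langle Az,e\rangle)Az/\|Az\|^2$$
satisfies $\|e'-e\|\le14\theta\le1$ and $\langle Az,e'\rangle=3s_4>s_4\|e'\|$.

Both $z$ and $z+s_3e'$ lie in $\Omega_{\sigma/4}$, so (3.7) gives $\langle A(z+s_3e'),e'\rangle\ge-2s_4$. Thus
$$\langle A(z+s_3e')-Az,e'\rangle\ge-5\theta s_3.$$
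Replacing $e'$ by $e$ changes the left side by at most $3s_3\|e'-e\|$. Hence
$$\langle A(z+s_3e)-Az,e\rangle\ge-47\theta s_3.$$
By averaging, the same inequality holds for $F$ at each $w\in[x,y]$. Taylor's formula then gives
$$\langle DF(w)e,e\rangle\ge-47\theta-Ks_3/s_2\ge-K_0\theta.$$
Integrating along $[x,y]$ yields $\langle Fx,y-x\rangle+\langle Fy,x-y\rangle\le K_0\theta\|x-y\|^2$, which proves the claim.

We remove the remaining error by the characteristic flow of a front moving with a concave normal speed. Let $\phi(u)=R-\|u\|^2/2$, with $R$ so large that $\phi>0$ within distance $1$ of $\overline\Omega$. For $x\in U$, solve
$$\dot u_x=\phi(u_x)\frac{p_x}{\|p_x\|},\qquad\dot p_x=\|p_x\|u_x,\qquad u_x(0)=x,\quad p_x(0)=n(x).$$
The vector field is bounded and Lipschitz on $\{\operatorname{dist}(u,\Omega)\le1,\ \frac12\le\|p\|\le2\}$. So for small $t$, the flow minus the identity is bounded by $Kt$ and is $Kt$-Lipschitz on $\Omega\times S^{d-1}$.

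By (3.8) there is therefore $c_2>0$, depending only on $\Omega$, such that for $0\le t\le\tau:=c_2\sigma$:

- $\|u_x(t)-x\|\le\sigma/4$ and $\|p_x(t)-n(x)\|\le\sigma/4$;
- the map $x\mapsto u_x(t)-x$ is $\frac12$-Lipschitz on $U$.

**Claim 2.** *If $c_1<c_2/(16K_0)$, then at time $\tau$, for distinct $x,y\in U$,*
$$\min\{\langle p_x,u_y-u_x\rangle,\langle p_y,u_x-u_y\rangle\}<0.$$

Indeed, since $\phi(u_y)>0$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\frac d{dt}\langle p_x,u_y-u_x\rangle&\le\|p_x\|\big(\langle u_x,u_y-u_x\rangle+\phi(u_y)-\phi(u_x)\big)\\&=-\tfrac12\|p_x\|\,\|u_y-u_x\|^2\le-\tfrac1{16}\|x-y\|^2.\end{aligned}$$
The same holds with $x$ and $y$ exchanged. Integrating over $[0,\tau]$ and using Claim 1 proves Claim 2. We fix such a $c_1$.

It remains to define $\widetilde A$. By Kirszbraun's extension theorem, followed by a projection, $x\mapsto u_x(\tau)-x$ extends to a $\frac12$-Lipschitz map $\psi:\mathbb R^d\to\overline B(0,\sigma/4)$. Then $\Phi=I+\psi$ is a bijection with $2$-Lipschitz inverse, and $\Phi^{-1}(\Omega_\sigma)\subset\Omega_{\sigma/2}$. Put
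$$Hx=(\|Fx\|-\sigma)\,p_x(\tau)\quad(x\in U),\qquad Hx=0\quad(x\in\Omega_{\sigma/2}\setminus U),$$
and $\widetilde A=H\circ\Phi^{-1}$. By Claim 2, $\widetilde A$ is pseudomonotone outside its zeros.

For $x,y\in U$, (3.8) gives $\|Fx\|\,\|p_x(\tau)-p_y(\tau)\|\le K\|x-y\|$. For $x\in U$ and $y\in\Omega_{\sigma/2}\setminus U$ we have $\|Fx\|-\sigma\le\|x-y\|$. So $H$ and $\widetilde A$ are $K$-Lipschitz. Finally $\|H-F\|\le5\sigma/4$, and hence
$$\|\widetilde A-A\|\le5\sigma/4+s_2+\sigma/4\le2\sigma.\qquad\square$$

## 4. Illustrations

**Example 4.1.** The mapping (1.4) is the product of $Mx=(1+x_2,-x_1)$ and a scalar factor that is positive except at $(0,1)$. Since $\langle Mx,y-x\rangle=\langle My,y-x\rangle$, a pair $(x,y)$ can fail only if $x=(0,1)$. Thus $\delta(A)=0$ for every $\Omega$.

However, for $x=(0,1)$ and $y=(-t,1)$ with $t>0$,
$$\langle Ax,y-x\rangle=0,\qquad\langle Ay,y-x\rangle=-2t^3<0.$$
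So $A$ is not pseudomonotone on any neighbourhood of $(0,1)$. It is pseudomonotone outside that single zero.

In the remaining examples, $\theta>0$ is small and
$$\Omega=(-1,1)^{d-1}\times(1,2),\qquad Ax=x+\psi(x)e_1,\qquad|\psi|\le1.$$
On $\Omega$ we have $1\le\|Ax\|\le K$, $(\nu_A)_d\ge c$ and $\psi=x_d(\nu_A)_1/(\nu_A)_d-x_1$. Therefore
$$|\psi(x+h)-\psi(x)|\le K\big(\|\nu_A(x+h)-\nu_A(x)\|+\|h\|\big).\tag{4.1}$$
If $(x,y)$ fails, put $k=y-x$, $a=\langle Ax,k\rangle\ge0$ and $a'=-\langle Ay,k\rangle>0$. Then $a+a'=(\psi(x)-\psi(y))k_1-\|k\|^2$, so
$$\|k\|<|\psi(x)-\psi(y)|,\qquad a+a'\le|\psi(x)-\psi(y)|\,\|k\|.\tag{4.2}$$

**Example 4.2** (the exponent $1/2$). Let $\psi(x)=f(\|x\|^2)$, where $0\le f\le1$ and $f^2$ is $\frac12$-Lipschitz. Then $A$ is pseudomonotone. Indeed, for a failing pair, (4.2) would give
$$\big|\|y\|^2-\|x\|^2\big|=|a-a'-(\psi(x)+\psi(y))k_1|\le2(\psi(x)+\psi(y))\|k\|.$$
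Hence $|\psi(x)^2-\psi(y)^2|\le(\psi(x)+\psi(y))\|k\|$. So $|\psi(x)-\psi(y)|\le\|k\|$, contradicting (4.2).

Take $f(t)=\theta\sin^2(t/(8\theta^2))$ and $h=\theta^2e_d$. With $\alpha=(2x_d+\theta^2)/8\in[\frac14,\frac58]$,
$$\psi(x+h)-\psi(x)=\theta\sin\alpha\,\sin\big(\|x\|^2/(4\theta^2)+\alpha\big).$$
The $x_d$-derivative of the last phase lies between $\theta^{-2}/2$ and $2\theta^{-2}$, so this difference has $L^1$ norm at least $c\theta$. By (4.1), the left side of (3.3) is at least $c\|h\|^{1/2}$. Thus $1/2$ cannot be increased, even for smooth pseudomonotone mappings.

**Example 4.3** (the exponent $1/(d+1)$). Let $\psi(x)=\theta\sin^2(x_d/\theta^3)$. By (4.2), a failing pair has $\|k\|<\theta$ and $0\le\langle Ax,k\rangle\le\theta^2$. So $\delta(A)\le K\theta^{d+1}$ by (2.1).

For $h=\frac\pi2\theta^3e_d$ we have $\psi(x+h)-\psi(x)=\theta\cos(2x_d/\theta^3)$. The left side of (3.3) is then at least $c\theta$, while $\|h\|^{1/2}=O(\theta^{3/2})$. Thus $1/(d+1)$ cannot be increased.

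Applying (3.3) to each $b\in\mathcal P$ also gives $c\theta\le2\Delta(A)+K\theta^{3/2}$. Hence these mappings satisfy $\Delta(A)\ge c\theta\ge c\,\delta(A)^{1/(d+1)}$.

**Example 4.4** (the exponent $2d+1$). Let $\bar x=\frac32e_d$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $B(0,2)$ and equal to $1$ on $B(0,1)$. Put
$$\psi(x)=-2x_1\,\chi\big((x-\bar x)/\theta\big).$$
Condition 2 holds with $L$ independent of $\theta$. By (4.2), a failing pair has $\|k\|<8\theta$, $x\in B(\bar x,10\theta)$ and $0\le\langle Ax,k\rangle\le64\theta^2$. So $\delta(A)\le K\theta^{2d+1}$.

On $C=[\bar x-\theta e_1,\bar x+\theta e_1]$ we have $\langle Ax,e_1\rangle=-x_1$. For every $x^*\in C$ and every endpoint $y\ne x^*$,
$$\langle Ay,y-x^*\rangle=-\theta\|y-x^*\|.$$
Thus (3.5) is false for $\varepsilon=\theta/(2L)$, and the exponent $2d+1$ in Theorem 3.7 cannot be lowered.

## 5. Conclusions

The Monte Carlo test cannot establish pseudomonotonicity, but on a fixed bounded convex domain it certifies an approximate form of it. For Borel mappings, a small failure probability forces the direction field to be close in $L^1$ to one that is pseudomonotone outside a null set. For Lipschitz mappings, away from the boundary, it gives approximate Minty solutions and a nearby mapping that is pseudomonotone outside its zeros, with polynomial bounds.

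The exponents in Theorems 3.2 and 3.7 are optimal. We have not determined the best exponent in Theorem 3.6, which lies between $1/5$ and $1/3$ by Example 4.3, and we do not claim that $18d+9$ is optimal in Theorem 3.9. For general Borel mappings in dimension $d\ge3$, Theorem 3.3 gives no rate.
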